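\documentclass[a4paper,oneside]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ball}{\mathbb{B}_{\textup{PL}}}
\newcommand{\normpl}[1]{\|#1\|_{\textup{PL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Sequential mixed-integer linearization:\\ a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
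De~Marchi's trust region method minimizes a smooth function under polyhedral and integrality constraints by solving mixed-integer linear programs.
Its convergence theorem states that all accumulation points are critical, whether the radius is reset after each step or updated by the classical ratio rule.
For the reset rule we give a short, direct proof under the original assumptions: a rejected radius $\Delta$ predicts a decrease of order at most $\Delta^2$, and this bound passes to the limit.
For the ratio rule we show that the statement is false, already with one real and one binary variable.
It remains valid at every accumulation point whose real part determines its integer part.

\medskip\noindent\textbf{AMS MSC.} 65K05, 90C11, 90C30.
\end{abstract}

\tableofcontents

\section{Introduction}

Local methods offer an inexpensive route to good feasible points of models that mix continuous and discrete decisions.
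One such method, due to De~Marchi \cite{demarchi}, linearizes the objective and confines only the continuous variables to a trust region.
It addresses the problem
\begin{equation}\tag{P}\label{eq:P}
	\text{minimize}\quad f(x)
	\qquad\text{over}\quad
	x=(u,z)\in\XX:=\bar{\XX}\cap(\R^p\times\Z^q),
\end{equation}
where $\bar{\XX}$ is a closed convex polyhedron and $\XX\neq\emptyset$.
We work throughout under the assumptions of \cite{demarchi}:
\begin{enumerate}[label=(A\arabic*)]
	\item\label{ass:smooth} $f$ has a locally Lipschitz continuous gradient;
	\item\label{ass:linear} $f(u,z)=f_1(u)+\ip{f_2}{z}$ for a function $f_1$ and a vector $f_2$;
	\item\label{ass:finite} the integer part $z$ is bounded on $\XX$, so it takes finitely many values.
\end{enumerate}
As usual, smoothness is meant on an open set containing $\XX$.

The main result of that paper, \cite[Theorem 3.7]{demarchi}, asserts that the method stops at a critical point, drives the objective to $-\infty$, or has only critical accumulation points.
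Two radius updates are offered there, a \emph{ratio rule} and a \emph{reset rule}.
Our aim is an elementary proof of this theorem, and the two rules turn out to behave differently.

\paragraph*{Related Work}
The only proof of the theorem that we know is the original one; the later works \cite{affordable,nikitina} use the method as a subsolver.
That proof is modeled on Byrd et al.\ \cite{byrd} and on Kirches et al.\ \cite{kirches}, and it seeks positive lower bounds on the accepted radii and predicted decreases near a noncritical point.
Two of its lemmas fail as stated; see Section~\ref{sec:counterexample}.
The closest argument to ours is that of \cite[Section 4]{kirches} for complementarity constraints with a radius reset.
There, a descent direction at the limit is transferred to nearby iterates through active sets, which gives an interval of acceptable radii.
Olikier and Waldspurger \cite{olikier} use a similar interval of stepsizes for projected gradient descent.
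From both we borrow the observation that backtracking cannot jump over such an interval.

Passing a quadratic bound to the limit is familiar from proximal gradient methods \cite{themelis,pauwels}.
Radius resets appear in \cite{martinez,leyffer}, and Manns \cite{manns} gives conditions under which they can be avoided.
Averaged merit values go back to Zhang and Hager \cite{zhang}.

\paragraph*{Contributions and Outline}
Section~\ref{sec:optimality} shows that a point is critical as soon as its criticality measure is $o(\Delta)$ for small radii $\Delta$.
Section~\ref{sec:method} derives an $O(\Delta^2)$ bound at every accumulation point by testing the subproblems against one fixed feasible point.
This proves the whole theorem for the reset rule, with no lower bound on accepted radii and no descent directions at the iterates.
Section~\ref{sec:ratio} shows by a counterexample that the theorem cannot be proved for the ratio rule, and then establishes a restricted version for that rule.
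Apart from the standard Taylor estimate, every result that we use is proved here.

\section{Approach and Optimality Concepts}\label{sec:optimality}

Fix a norm $\|\cdot\|$ on $\R^p$.
In the notation of \cite{demarchi}, let $\normpl{(u,z)}:=\|u\|$ and $\ball(x,\Delta):=\{w\mid\normpl{w-x}\le\Delta\}$; these balls leave the integer variables free.
The decrease predicted by the linear model at $x\in\XX$ with radius $\Delta\ge0$ is
\begin{equation}\label{eq:psi}
	\Psi(x;\Delta):=\max\{\ip{\nabla f(x)}{x-w}\mid w\in\XX\cap\ball(x,\Delta)\}.
\end{equation}
The set in \eqref{eq:psi} contains $x$ and is compact by \ref{ass:finite}.
Thus the maximum is attained, and $\Psi(x;\cdot)$ is nonnegative and nondecreasing.

\begin{definition}[criticality {\cite{demarchi}}]
	A point $\bar x\in\XX$ is \emph{critical} if $\Psi(\bar x;\Delta)=0$ for some $\Delta>0$.
\end{definition}

Our test for criticality is a local form of the scaling inequality known from the convex case \cite[Lemma 3.1]{byrd}.
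Discarding the closed pieces that miss a given point is a standard device in disjunctive programming; see, e.g., \cite[Proposition 1]{hu}.

\begin{lemma}[criticality test]\label{lem:test}
	A point $\bar x\in\XX$ with $\liminf_{\Delta\downarrow0}\Psi(\bar x;\Delta)/\Delta=0$ is critical.
\end{lemma}

\begin{proof}
	Write $\bar x=(\bar u,\bar z)$ and $\ell(w):=\ip{\nabla f(\bar x)}{\bar x-w}$.
	The sets
	\[
		U_z:=\{u\mid (u,z)\in\XX,\ \ell(u,z)\ge0\}
	\]
	are closed and convex, and only finitely many are nonempty.
	Choose $\delta>0$ so that the closed ball of radius $\delta$ around $\bar u$ meets only those $U_z$ that contain $\bar u$.
	Let $(u,z)$ attain $\Psi(\bar x;\delta)$.
	Then $u\in U_z$, and hence $\bar u\in U_z$.
	For $t\in(0,1]$ the point $(1-t)(\bar u,z)+t(u,z)$ therefore lies in $\XX\cap\ball(\bar x,t\delta)$, so
	\[
		\Psi(\bar x;t\delta)\ge(1-t)\,\ell(\bar u,z)+t\,\ell(u,z)\ge t\,\Psi(\bar x;\delta).
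	\]
	Dividing by $t$ and taking the lower limit as $t\downarrow0$ gives $\Psi(\bar x;\delta)=0$.
\end{proof}

\section{Sequential mixed-integer linearization method}\label{sec:method}

\subsection{Algorithm}

Algorithm~\ref{alg} restates \cite[Algorithm 3.1]{demarchi}.
We call each execution of Step~\ref{step:trial} a \emph{trial}.
Once iteration $k$ is complete, $\Delta_k$, $\Psi_k$ and $\rho_k$ denote the values of its accepted trial.

\begin{algorithm}[htb]
	\DontPrintSemicolon
	\KwIn{$x^0\in\XX$, $\varepsilon\ge0$, $\Delta_0>0$, $\varrho,\kappa\in(0,1)$, $\kappa_m\in(0,1]$}
	$m_0\gets f(x^0)$\;
	\For{$k=0,1,2,\ldots$}{
		$\Psi_k\gets\Psi(x^k;\Delta_k)$, and let $w$ be any corresponding maximizer in \eqref{eq:psi}\label{step:trial}\;
		\lIf{$\Psi_k\le\varepsilon$}{\Return $x^k$}
		$\rho_k\gets(m_k-f(w))/\Psi_k$\;
		\lIf{$\rho_k<\varrho$}{reject: $\Delta_k\gets\kappa\Delta_k$ and go to Step~\ref{step:trial}}
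		accept: $x^{k+1}\gets w$ and $m_{k+1}\gets(1-\kappa_m)m_k+\kappa_m f(w)$\;
		choose the first radius $\Delta_{k+1}$ of the next iteration\label{step:radius}\;
	}
	\caption{De~Marchi's method for \eqref{eq:P}}
	\label{alg}
\end{algorithm}

The choices for Step~\ref{step:radius} in \cite[(7)]{demarchi} are the \emph{reset rule}
\begin{equation}\label{eq:reset}
	\Delta_{k+1}\in[\Delta_{\min},\Delta_{\max}],
\end{equation}
where $0<\Delta_{\min}\le\Delta_{\max}$, and the \emph{ratio rule}
\begin{equation}\label{eq:ratio}
	\Delta_{k+1}=
	\begin{cases}
		\kappa\Delta_k&\text{if }\rho_k<\varrho_1,\\
		\Delta_k&\text{if }\varrho_1\le\rho_k<\varrho_2,\\
		\Delta_k/\kappa&\text{if }\varrho_2\le\rho_k,
	\end{cases}
\end{equation}
where $\varrho\le\varrho_1<\varrho_2<1$.
Rule \eqref{eq:reset} concerns only the first trial of an iteration; the accepted radii may still tend to zero.

\subsection{Convergence analysis}

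We need two standard estimates, one for accepted trials and one for rejected trials.
Both hold for any radius rule.

\begin{lemma}[accepted trials]\label{lem:accepted}
	Every iterate satisfies $f(x^k)\le m_k$, and every completed iteration satisfies $m_{k+1}\le m_k-\kappa_m\varrho\Psi_k<m_k$.
	If $\{x^k\}$ is infinite and has an accumulation point, then $\sum_k\Psi_k<\infty$.
\end{lemma}

\begin{proof}
	We have $f(x^0)=m_0$, and acceptance means $f(x^{k+1})\le m_k-\varrho\Psi_k$ with $\Psi_k>0$.
	The definition of $m_{k+1}$ then gives $f(x^{k+1})\le m_{k+1}\le m_k-\kappa_m\varrho\Psi_k$.
	If a subsequence of $\{x^k\}$ tends to $\bar x$, then $f(x^k)\le m_k$ yields $f(\bar x)\le\lim_k m_k$.
	Summing, $\kappa_m\varrho\sum_k\Psi_k\le m_0-f(\bar x)$.
\end{proof}

\begin{lemma}[rejected trials]\label{lem:rejected}
	For each $\bar x\in\XX$ there are $r,L>0$ such that any trial at $x^k\in\ball(\bar x,r)$ with radius $\Delta\le r$ and ratio $\rho$ satisfies
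	\begin{equation}\label{eq:trial}
		(1-\rho)\,\Psi(x^k;\Delta)\le L\Delta^2 .
	\end{equation}
	In particular, if this trial is rejected, then $\Psi(x^k;\Delta)\le C\Delta^2$ with $C:=L/(1-\varrho)$.
\end{lemma}

\begin{proof}
	By \ref{ass:linear}, the linearization error of $f$ equals that of $f_1$.
	Hence \ref{ass:smooth} and the Taylor estimate for $f_1$ provide $r,L>0$ with
	\[
		f(w)\le f(x)+\ip{\nabla f(x)}{w-x}+L\normpl{w-x}^2
		\qquad\text{for all }x,w\in\XX\cap\ball(\bar x,2r).
	\]
	For $x=x^k$ and the trial point $w$, this gives
	\[
		\rho\,\Psi(x^k;\Delta)=m_k-f(w)\ge f(x^k)-f(w)\ge\Psi(x^k;\Delta)-L\Delta^2.\qedhere
	\]
\end{proof}

We can now prove \cite[Theorem 3.7]{demarchi} for the reset rule.
To make the outcomes disjoint, we exclude the first one explicitly from the third.

\begin{theorem}\label{thm:main}
	Assume \ref{ass:smooth}--\ref{ass:finite} and run Algorithm~\ref{alg} with $\varepsilon=0$ from any $x^0\in\XX$.
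	Let Step~\ref{step:radius} follow the reset rule \eqref{eq:reset}, or any other rule that chooses $\Delta_{k+1}\ge\Delta_{\min}$ for a fixed $\Delta_{\min}>0$.
	Then exactly one of the following holds:
	\begin{enumerate}[label=(\roman*)]
		\item the run is infinite and $f(x^k)\to-\infty$;
		\item the algorithm stops after finitely many trials with $\Psi_k=0$, so that $x^k$ solves its own subproblem and is critical;
		\item the run is infinite, $f(x^k)\not\to-\infty$, the merit values $m_k$ decrease strictly, and every accumulation point of $\{x^k\}$ is feasible and critical.
	\end{enumerate}
\end{theorem}

\begin{proof}
	\emph{Each iteration is finite.}
	If iteration $k$ rejected infinitely many trials, Lemma~\ref{lem:rejected} with $\bar x=x^k$ would give $\Psi(x^k;\Delta)\le C\Delta^2$ along radii $\Delta\downarrow0$.
	By Lemma~\ref{lem:test}, $\Psi(x^k;\Delta)$ would vanish for all small $\Delta$, and the algorithm would have stopped.
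	So either (ii) holds or the run is infinite, with strictly decreasing merit values by Lemma~\ref{lem:accepted}.

	\emph{Accumulation points are critical.}
	Let a subsequence of $\{x^k\}$ tend to $\bar x$.
	Then $\bar x\in\XX$ because $\XX$ is closed, and $\Psi_k\to0$ by Lemma~\ref{lem:accepted}.
	Take $r$ and $C$ from Lemma~\ref{lem:rejected}, and fix $\Delta>0$ with $2\Delta\le\min\{\Delta_{\min},\kappa r\}$.

	Consider an iteration $k\ge1$ with $x^k\in\ball(\bar x,\Delta)$.
	Its first radius is at least $2\Delta$; let $\Delta'$ be the last of its radii with this property.
	If $\Delta'$ is accepted, then $\Psi(x^k;\Delta')=\Psi_k$.
	If it is rejected, then $\Delta'<2\Delta/\kappa\le r$, and Lemma~\ref{lem:rejected} gives $\Psi(x^k;\Delta')\le C(2\Delta/\kappa)^2$.
	Since $\ball(\bar x,\Delta)\subseteq\ball(x^k,\Delta')$, in both cases
	\[
		\ip{\nabla f(x^k)}{x^k-w}\le\Psi_k+C(2\Delta/\kappa)^2
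		\qquad\text{for all }w\in\XX\cap\ball(\bar x,\Delta).
	\]
	Keep $w$ fixed, pass to the limit along the subsequence, and then maximize over $w$.
	This gives $\Psi(\bar x;\Delta)\le C(2\Delta/\kappa)^2$ for all small $\Delta>0$, so $\bar x$ is critical by Lemma~\ref{lem:test}.
\end{proof}

Finite termination for $\varepsilon>0$ and $\inf_\XX f>-\infty$ follows for any radius rule.
Each iteration is finite by the first paragraph of the proof, and each completed one lowers $m_k\ge\inf_\XX f$ by at least $\kappa_m\varrho\varepsilon$.

\section{The ratio rule}\label{sec:ratio}

Theorem~\ref{thm:main} covers the ratio rule as soon as its output is replaced by $\max\{\Delta_{k+1},\Delta_{\min}\}$.
Without this safeguard, iterations are still finite, merit values decrease, and accumulation points are feasible, by the same proof.
Criticality, however, can be lost.

\subsection{A counterexample}\label{sec:counterexample}

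The radii may shrink so fast that no trust region reaches a better integer value available at the limit.
This danger is pointed out for complementarity constraints in \cite[Section 3]{kirches}, and it is akin to the ``apocalypses'' of \cite{levin}.

\begin{example}\label{ex:counter}
	Let $\normpl{(u,z)}=|u|$ and
	\[
		f(u,z)=u^2-z,
		\qquad
		\XX=\{(u,z)\in\R\times\Z\mid u\ge0,\ z\ge0,\ u+z\le1\}.
	\]
	The feasible set consists of the segment $[0,1]\times\{0\}$ and the point $(0,1)$, and \ref{ass:smooth}--\ref{ass:finite} hold.
	Run Algorithm~\ref{alg} with $\varepsilon=0$, the ratio rule \eqref{eq:ratio}, and the admissible data
	\[
		x^0=(1,0),\quad
		\Delta_0=\tfrac13,\quad
		\kappa=\tfrac34,\quad
		\kappa_m=1,\quad
		\varrho=\varrho_1=\tfrac67,\quad
		\varrho_2=\tfrac9{10}.
	\]
	Here $m_k=f(x^k)$.
	At an iterate $(u,0)$, a trust region of radius $0<\Delta<u$ misses $(0,1)$.
	The unique trial point is then $(u-\Delta,0)$, with
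	\[
		\Psi((u,0);\Delta)=2u\Delta>0,
		\qquad
		\rho=\frac{u^2-(u-\Delta)^2}{2u\Delta}=1-\frac{\Delta}{2u}.
	\]
	Suppose that an iteration starts with radius $u/3$, as the initial one does.
	The first trial has $\rho=5/6<\varrho$ and is rejected.
	The second has radius $u/4$ and $\rho=7/8\in[\varrho_1,\varrho_2)$, so it is accepted and the radius is kept.
	The next iteration starts at $u^+=3u/4$ with radius $u/4=u^+/3$.
	By induction,
	\[
		x^k=\bigl((3/4)^k,0\bigr)\longrightarrow\bar x=(0,0),
		\qquad f(x^k)\longrightarrow0.
	\]
	But $\nabla f(\bar x)=(0,-1)$, and $(0,1)\in\XX\cap\ball(\bar x,\Delta)$ for every $\Delta>0$.
	Hence $\Psi(\bar x;\Delta)=1$ for every $\Delta>0$, and $\bar x$ is not critical.
	None of the three outcomes of \cite[Theorem 3.7]{demarchi} occurs.
\end{example}

The example also locates the gaps in the original proof.
The radii tend to zero while the iterates converge to a noncritical point, contrary to \cite[Lemma 3.6]{demarchi}.
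Moreover, \cite[Lemma 2.7]{demarchi}, which is used there for both radius rules, claims that $\Psi(x;\Delta)\ge(\Delta/\delta)\Psi(x;\delta)$ for all noncritical $x$ and all $0<\Delta\le\delta$.
At $x=(1,0)$ we have instead $\Psi(x;\frac12)=1$ and $\Psi(x;1)=3$.
The proof of Lemma~\ref{lem:test} shows that this inequality does hold when $\delta$ is small enough, depending on $x$.

\subsection{Limits with a unique integer part}

The failure above requires two feasible points with the same real part.
Otherwise the problem is locally convexly constrained, and the classical trust region argument applies; cf.\ \cite[Chapters 6 and 12]{conn}.
The next result is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ratio}
	Assume \ref{ass:smooth}--\ref{ass:finite}, and let $\bar x=(\bar u,\bar z)$ be an accumulation point of an infinite run of Algorithm~\ref{alg} with the ratio rule \eqref{eq:ratio}.
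	If $(\bar u,z)\in\XX$ only for $z=\bar z$, then $\bar x$ is critical.
\end{proposition}

\begin{proof}
	The closed sets $\{u\mid(u,z)\in\XX\}$ with $z\ne\bar z$ miss $\bar u$, and only finitely many are nonempty.
	So for some $R>0$, all points of $\XX\cap\ball(\bar x,R)$ have integer part $\bar z$, and this set is convex.
	Suppose that $\bar x$ is not critical.
	Then the set contains a point $w$ with $\ip{\nabla f(\bar x)}{\bar x-w}>0$.
	Take $r$ and $L$ from Lemma~\ref{lem:rejected}.
	By continuity, after decreasing $r$ we have $r\le R$ and $\ip{\nabla f(x)}{x-w}\ge2Rc$ for some $c>0$ and all $x\in N:=\XX\cap\ball(\bar x,r)$.
	Testing \eqref{eq:psi} with $x+t(w-x)$, where $t=\min\{1,\Delta/(2R)\}$, gives
	\begin{equation}\label{eq:cauchy}
		\Psi(x;\Delta)\ge c\min\{\Delta,2R\}
		\qquad\text{for all }x\in N,\ \Delta>0.
	\end{equation}

	By Lemma~\ref{lem:accepted}, there is $j$ with $\normpl{x^j-\bar x}+c^{-1}\sum_{k\ge j}\Psi_k\le r$.
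	For $k\ge j$ we have $\Psi_k<2Rc$, so $x^k\in N$ and \eqref{eq:cauchy} imply $\normpl{x^{k+1}-x^k}\le\Delta_k\le\Psi_k/c$.
	By induction, $x^k\in N$ for all $k\ge j$, and therefore $\Delta_k\to0$.

	On the other hand, \eqref{eq:trial} and \eqref{eq:cauchy} show that a trial at $x^k\in N$ with radius $\Delta\le\hat\Delta:=\min\{r,c(1-\varrho_1)/L\}$ has ratio $\rho\ge1-L\Delta/c\ge\varrho_1$.
	A radius is reduced only after a trial with $\rho<\varrho_1$, and then by the factor $\kappa$.
	Thus $\Delta_k\ge\min\{\Delta_j,\kappa\hat\Delta\}$ for all $k\ge j$, a contradiction.
\end{proof}

\section{Final remarks}

The proof of Theorem~\ref{thm:main} uses less than is assumed.
Polyhedrality serves only to make the subproblems linear, and any closed convex set $\bar{\XX}$ will do.
Consecutive iterates need not be close, so the refinement step of \cite[Remark 3.1]{demarchi} is covered as well: before the merit update, an accepted point may be replaced by any feasible point with no larger objective value.
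For implementations based on the ratio rule, a fixed positive lower bound on the first radius of each iteration restores the full convergence guarantee.

\phantomsection
\end{document}
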